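# Self-Trapping of Contour Stochastic Gradient Langevin Dynamics: A Sharp Step-Size Threshold for Multi-modal Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contour stochastic gradient Langevin dynamics (CSGLD) learns weights on a partition of the energy axis in order to push a sampler out of local modes. Its convergence theory assumes that the weights stay away from zero. We ask when they do. At a suboptimal local minimum the adaptation turns out to *cool* the sampler, and the answer is a threshold of the kind known from simulated annealing. Take a flattening exponent $\zeta<1$, a fine partition, learning rates of order $k^{-\beta}$ and step sizes $Ak^{-\alpha}$ with $\alpha+\beta>1$. On a torus with exact energies, the unmodified algorithm converges almost surely if $\alpha=1$ and $A\zeta\delta<1-\beta$. It is trapped forever with positive probability if $\alpha<1$ or $A\zeta\delta>1-\beta$. The constant $\delta$ involves neither the barrier heights nor the temperature, only the positions of the local minima between the partition levels. The main tool is a pointwise bound on the current of the Poisson equation that is polynomial in the steepness of the potential.

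## 1 Introduction

Stochastic gradient Langevin dynamics (SGLD) [Welling and Teh, 2011] makes Bayesian computation feasible on large datasets, but it crosses energy barriers slowly. Flat histogram methods [Wang and Landau, 2001; Liang et al., 2007] attack barriers by penalizing the energies already visited. Deng et al. [2020] combined the two ideas in CSGLD. Their algorithm keeps one weight for each energy subregion and interpolates the logarithms of the weights. The slope of the interpolation rescales the gradient.

The analyses of CSGLD and of its interacting successor [Deng et al., 2022] confine the weights to a compact subset of the open simplex. For Wang–Landau algorithms with global Metropolis proposals, such a hypothesis can be removed [Fort et al., 2015, 2018], so it looks like a technicality. In CSGLD, however, a weight penalizes its subregion and also tilts it. This raises a question: *can the sampler be caught by its own tilt, and for which step sizes?*

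We answer the question for the discrete-time algorithm, with no projection of the weights. Every local minimum above the lowest subregion can become a permanent trap, for step sizes that the existing theory allows. Below an explicit critical step size no trap forms, and the algorithm converges almost surely from every initial condition. For $\zeta<1$ the two results meet at the same constant. We also determine what dislodges the sampler when the learning rate is constant, and show that small steps do not rescue the algorithm when $\zeta>1$.

## 2 Contour stochastic gradient Langevin dynamics in a local mode

### 2.1 The algorithm

Let $\pi\propto e^{-U/\tau}$ on the torus $\mathcal X=\mathbb R^d/\mathbb Z^d$. Fix $m\ge3$ levels $u_i=u_1+(i-1)h$, where $h$ is the energy bandwidth. The subregions are $\mathcal X_1=\{U\le u_1\}$ and $\mathcal X_i=\{u_{i-1}<U\le u_i\}$ for $2\le i\le m$. Let $J(x)$ be the index of the subregion containing $x$, and put

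$$T(x)=\frac{u_{J(x)}-U(x)}{h}\in[0,1)\quad\text{if }J(x)\ge2,\qquad T=0\text{ on }\mathcal X_1 .$$

For a positive probability vector $\theta$, set $\theta(0)=\theta(1)$ and $s(i)=\log\big(\theta(i)/\theta(i-1)\big)$. The interpolated weight and the flattened density are

$$\Psi_\theta=\theta(J)^{1-T}\,\theta(J-1)^{T},\qquad \varpi_\theta\propto\pi\,\Psi_\theta^{-\zeta}.$$

With $J_k=J(x_k)$, CSGLD iterates

$$x_{k+1}=x_k-\epsilon_{k+1}\mu_k\big(\nabla U(x_k)+\xi_{k+1}\big)+\sqrt{2\tau\epsilon_{k+1}}\,w_{k+1},\qquad \mu_k=1+\frac{\zeta\tau}{h}\,s_k(J_k),\tag{1}$$

$$\theta_{k+1}(i)=\theta_k(i)+\omega_{k+1}\,\theta_k^\zeta(J_{k+1})\big(1_{i=J_{k+1}}-\theta_k(i)\big).\tag{2}$$

The factor $\mu_k$ is the *gradient multiplier*. The gradient may be noisy, but the index is computed from the exact energy. Section E discusses mini-batch indices.

**Assumption 1 (Landscape).** $U$ is a $C^3$ Morse function, $u_1,\dots,u_{m-1}$ are regular values, $\min U<u_1$, and $u_{m-1}<\max U\le u_m$.

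**Assumption 2 (Gradient noise).** Let $\mathcal F_k$ be the history up to time $k$. Then $\mathbb E[\xi_{k+1}\mid\mathcal F_k]=0$ and $|\xi_{k+1}|\le\sigma$. The vector $w_{k+1}\sim N(0,I_d)$ is independent of $(\mathcal F_k,\xi_{k+1})$.

**Assumption 3 (Learning rate and step size).** $\epsilon_k=\epsilon k^{-\beta}$ with $0<\beta<1$, and $\omega_k=A/(k^\alpha+B)$ with $\frac12<\alpha\le1$, $A>0$, $B\ge0$ and $\omega_1<1$.

We write $\Omega_k=\sum_{l\le k}\omega_l$.

### 2.2 How the sampler cools itself

Suppose the sampler sits near a local minimum $z\in\mathcal X_j$ with $j\ge2$. Then $\theta(j)$ grows. This lowers the multiplier in $\mathcal X_{j+1}$, which is the escape mechanism described by Deng et al. [2020]. In $\mathcal X_j$ itself it *raises* the multiplier, to about $\zeta\tau\Omega_k/h$.

To reach $\mathcal X_{j+1}$, the sampler must therefore climb a barrier of about $\zeta T(z)\Omega_k$ in $-\log\varpi_{\theta_k}$. When $\alpha=1$ this is $A\zeta T(z)\log k$, while the elapsed diffusion time is of order $k^{1-\beta}$. The comparison suggests defining the *critical depth*

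$$\delta=\max\{T(z): z\text{ is a local minimum of }U\}\in[0,1).$$

It is positive exactly when some local minimum lies outside $\mathcal X_1$. Call such a minimum *resolved* if its connected component in $\{U\le u_{J(z)}\}$ contains no other critical point. All of them are resolved once $h$ is small.

### 2.3 Related work

The closest results are those of Deng et al. [2020, 2022]. They give $L^2$ bounds for the weights, and the second paper adds asymptotic normality, under compactness or local initialization hypotheses. Fort et al. [2015, 2018] prove stability for piecewise constant weights and Metropolis proposals with a density bounded below. There is no tilt in that setting. Benaïm and Bréhier [2019] prove consistency of reweighted occupation measures for diffusions whose adaptive bias is bounded by construction. We follow them in studying the reweighted measure, but our bias can be unbounded.

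The form of our threshold recalls the cooling condition of Hajek [1988]. Raimond [2009] developed the differential equation method for self-interacting diffusions with a prescribed, logarithmically growing interaction. Here the path itself produces the cooling, and the critical constant is identified from both sides. Lemma 1 below is a continuum analogue of the fact that a unit electrical current carries at most one unit through any edge [Lyons and Peres, 2016].

## 3 Theoretical study of self-trapping

Assumptions 1–3 are in force unless stated otherwise. All proofs are in the supplementary material.

### 3.1 Convergence analysis

**Theorem 1 (Self-trapping).** *Let $\zeta>0$, and let $z$ be a local minimum with $j=J(z)\ge2$. Suppose that either*

*(i) $\alpha<1$ and $\alpha+\beta>1$, or*

*(ii) $\alpha=1$, $z$ is resolved, and $A\zeta T(z)>1-\beta$.*

*Then $z$ has a neighbourhood $D\subset\mathcal X_j$, containing no other critical point, such that the event*

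$$E=\{x_k\in D\text{ for all }k\ge1\}$$

*has positive probability for every $(x_0,\theta_0)$. On $E$ we have $\theta_k(j)\to1$, $\mu_k\to+\infty$, and $x_k\to z$ in probability. If $x_0=z$, then $\mathbb P(E)\to1$ as $\epsilon\to0$, and also as $\tau\to0$ when $\sigma=0$.*

On $E$, the average of a continuous function $f$ with the importance weights $\theta_k^\zeta(J_k)$ therefore tends to $f(z)$ in probability.

For the converse, define

$$M_i(t)=\int_{\mathcal X_i}e^{\zeta tT}\,d\pi,\qquad N_i(t)=e^{-t}M_i(t).$$

If $\zeta\le1$, then $\zeta T-1<0$, so $N_i$ is a decreasing bijection from $\mathbb R$ to $(0,\infty)$. Hence exactly one positive probability vector $\hat\theta$ has log-ratios satisfying

$$\hat s(1)=0,\qquad N_i(\hat s(i))=M_{i-1}(\hat s(i-1)),\quad 2\le i\le m.\tag{3}$$

**Theorem 2 (Almost sure convergence).** *Let $\alpha=1$. Suppose that either $\zeta<1$ and $A\zeta\delta<1-\beta$, or $\zeta=1$ and $A<1-\beta$. Then for every $(x_0,\theta_0)$ and every Lipschitz $f$, almost surely,*

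$$\theta_k\to\hat\theta,\qquad \frac1k\sum_{l\le k}f(x_l)\to\varpi_{\hat\theta}(f),\qquad \frac{\sum_{l\le k}\Psi^\zeta_{\theta_l}(x_l)f(x_l)}{\sum_{l\le k}\Psi^\zeta_{\theta_l}(x_l)}\to\pi(f).$$

*With the piecewise constant weights $\theta_l^\zeta(J_l)$, the last limit becomes $\hat\pi(f)$, where $\hat\pi\propto e^{\zeta\hat s(J)T}\pi$.*

The two theorems combine into the main result.

**Corollary (Sharp threshold).** *Let $\zeta<1$ and $\alpha+\beta>1$, and let $\delta>0$ be attained at a resolved minimum. Leave aside the borderline case $\alpha=1$, $A\zeta\delta=1-\beta$. Then $\theta_k$ converges almost surely to a positive vector if and only if*

$$\alpha=1\qquad\text{and}\qquad A<\frac{1-\beta}{\zeta\delta}.$$

The condition $\alpha+\beta>1$ is automatic for $\beta\ge\frac12$. For $\zeta=1$, the bound $A<1-\beta$ is the best one valid for all partitions, because $T(z)$ can be arbitrarily close to $1$.

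The step-size condition of Deng et al. [2020] admits every $\alpha\in(\frac12,1)$. For $\alpha=1$ it requires $A>m^\zeta/2$ whenever their compact set contains the uniform vector. So under the hypotheses of the corollary, with such a set and $\zeta\delta m^\zeta\ge2$, every schedule that they admit violates their compactness assumption with positive probability.

### 3.2 Ergodicity without stability

Theorem 2 must exclude every way of getting trapped, including ways that involve many subregions. The standard approach bounds solutions of the Poisson equation by the inverse spectral gap. That costs a power of $k$ here and loses the constant $\delta$. We use the following estimate instead.

**Lemma 1 (Current bound).** *Let $V$ be $\Lambda$-Lipschitz on $\mathcal X$ with $\Lambda\ge4$. Let $\rho$ be bounded with $\int\rho\,dx=0$, and put $p=2d$. The mean-zero solution of $\nabla\cdot(e^{-V}\nabla g)=\rho$ satisfies*

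$$|\nabla g(x)|\le C_d\,\Lambda^{d-1}e^{V(x)}\|\rho\|_p,\qquad |\nabla g(x)-\nabla g(x')|\le C_d\,\Lambda^{d}e^{V(x)}\|\rho\|_p\,|x-x'|^{1/2},$$

*where the second bound holds for $|x-x'|\le1/(2\Lambda)$.*

Put $V_k=U/\tau+\zeta\log\Psi_{\theta_k}$ and $q_k=e^{V_k}$. For an interval $I$ of integers, define the reweighted occupation measure

$$\nu_I(f)=\sum_{k\in I}\epsilon_{k+1}\,q_k(x_k)\,f(x_k).$$

Let $\|f\|_*=\sup|f|+\max_i\operatorname{Lip}(f|_{\mathcal X_i})$. The symbol $\tilde O$ hides a constant times a power of $\log K$.

**Theorem 3 (Equidistribution).** *Let $\alpha=1$, with $A$ and $\zeta$ arbitrary. For $K=2,4,8,\dots$, let $\mathcal C_K$ be a deterministic family of $K^{O(1)}$ functions with $\|f\|_*=\tilde O(1)$. Almost surely, for all large $K$, all intervals $I\subset[K,2K)$ and all $f\in\mathcal C_K$,*

$$\Big|\nu_I(f)-\nu_I(1)\int f\,dx\Big|=\tilde O\Big(1+\nu_I(1)^{1/2}+K^{-\beta/(6d)}\nu_I(1)\Big).\tag{4}$$

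This holds on both sides of the threshold. A stretch of the run is accurate as soon as its total importance weight exceeds a positive power of $K$. The algorithm can thus fail to equilibrate only by collecting almost no weight, and we show that it cannot do so for long below the threshold.

### 3.3 Constant learning rates and large exponents

Experiments with CSGLD usually keep the learning rate constant. The multiplier then grows until the Euler step becomes unstable.

**Theorem 4 (Departure by instability).** *Let $\epsilon_k\equiv\epsilon$, $\sigma=0$ and $\alpha<1$. Start at a local minimum $z\notin\mathcal X_1$ whose largest Hessian eigenvalue $L$ satisfies $\epsilon L<2$. Let $k_\tau$ be the first time that the chain, lifted to $\mathbb R^d$, has $|x_k-z|>\tau^{1/4}$. As $\tau\to0$, in probability,*

$$\epsilon L\,\mu_{k_\tau-1}\to2,\qquad \tau\,k_\tau^{1-\alpha}\to\frac{(1-\alpha)h}{A\zeta}\Big(\frac{2}{\epsilon L}-1\Big).$$

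At low temperature the sampler is first dislodged by a large positive learning rate, at the edge of stability familiar from gradient descent [Cohen et al., 2021]. The time depends on the sharpness of the mode and not on its depth. The theorem does not describe the later passage out of the basin.

For $\zeta>1$, even stability does not give the intended limit.

**Theorem 5 (Large exponents).** *Fix $U$, $\tau$, $u_1$ and $\zeta>1$. There is a constant $C$ such that, for all small $h$ and every schedule with $\alpha=1$, almost surely*

$$\inf_{k,i}\theta_k(i)=0\qquad\text{or}\qquad\limsup_k\theta_k(1)\le Ch^{1/\zeta}.$$

The intended limit of $\theta_k(1)$ is $\pi(\mathcal X_1)$, which does not depend on $h$.

## 4 An example

The two-dimensional benchmark of Deng et al. [2020] has

$$U(x)=\tfrac13\sum_{i=1}^2\big(x(i)^2-10\cos(1.2\pi x(i))\big),$$

with $h=0.25$ and step-size exponent $\alpha=0.8$. Eight of its nine main modes lie more than $0.9$ above the global minimum. Suppose that $u_1<\min U+0.9$ and that no mode lies on a partition level. By Theorem 1 and Section E, each of the eight is a permanent trap with positive probability for every $\beta\in(0.2,1)$. The published experiment uses a constant learning rate, to which Theorem 1 does not apply.

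## 5 Conclusion

The interpolation that gives CSGLD a nonzero biasing force also makes it an annealing algorithm at every local minimum outside the lowest subregion. For $\zeta<1$ we have found the exact step size at which this annealing traps the sampler, and proved almost sure convergence below it. We have not settled the borderline case, the range $1-\beta\le A\le(1-\beta)/\delta$ for $\zeta=1$, or the long-run behaviour when $\alpha+\beta\le1$. Theorem 2 is proved only for a torus and exact energy indices.

## Broader Impact

A trapped run reports too little uncertainty. Theorem 3 suggests monitoring the accumulated interpolated weights $\epsilon_{k+1}\Psi_{\theta_k}^\zeta(x_k)$. The piecewise constant weights give no warning, since they tend to $1$ in a trap.

## References

- M. Benaïm and C.-E. Bréhier. Convergence analysis of adaptive biasing potential methods for diffusion processes. *Commun. Math. Sci.*, 17, 2019.
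- J. Cohen, S. Kaur, Y. Li, J. Z. Kolter and A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. *ICLR*, 2021.
- W. Deng, G. Lin and F. Liang. A contour stochastic gradient Langevin dynamics algorithm for simulations of multi-modal distributions. *NeurIPS*, 2020.
- W. Deng, S. Liang, B. Hao, G. Lin and F. Liang. Interacting contour stochastic gradient Langevin dynamics. *ICLR*, 2022.
- G. Fort, B. Jourdain, E. Kuhn, T. Lelièvre and G. Stoltz. Convergence of the Wang–Landau algorithm. *Math. Comp.*, 84, 2015.
- G. Fort, B. Jourdain, T. Lelièvre and G. Stoltz. Convergence and efficiency of adaptive importance sampling techniques with partial biasing. *J. Stat. Phys.*, 171, 2018.
- D. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 3, 1975.
- D. Gilbarg and N. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.
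- B. Hajek. Cooling schedules for optimal annealing. *Math. Oper. Res.*, 13, 1988.
- F. Liang, C. Liu and R. Carroll. Stochastic approximation in Monte Carlo computation. *J. Amer. Statist. Assoc.*, 102, 2007.
- R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.
- O. Raimond. Self-interacting diffusions: a simulated annealing version. *Probab. Theory Related Fields*, 144, 2009.
- F. Wang and D. Landau. Efficient, multiple-range random walk algorithm to calculate the density of states. *Phys. Rev. Lett.*, 86, 2001.
- M. Welling and Y. W. Teh. Bayesian learning via stochastic gradient Langevin dynamics. *ICML*, 2011.

---

# Supplementary Material

Section A collects tools. Section B proves Theorems 1 and 4. Section C proves Lemma 1, Theorem 3 and an averaging principle. Section D proves Theorems 2 and 5, and Section E treats variants of the algorithm. Positive constants $c,C$ may change from line to line and never depend on the iteration number.

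## A Background

### A.1 Two standard estimates

Let $M_n$ be a martingale with $M_0=0$, increments bounded by $b$, and predictable variation $\langle M\rangle_n$. The inequality of Freedman [1975] gives

$$\mathbb P\big(|M_n|\ge t,\ \langle M\rangle_n\le v\big)\le2\exp\Big(-\frac{t^2}{2v+2bt}\Big).\tag{5}$$

Let $B_r\subset\mathbb R^d$ be the ball of radius $r$, and let $p=2d$. Theorem 9.11 of Gilbarg and Trudinger [2001] and Morrey's inequality give, for $g\in W^{2,p}(B_1)$,

$$\|\nabla g\|_{C^{1/2}(B_{1/2})}\le C_d\big(\|g\|_{L^p(B_1)}+\|\Delta g\|_{L^p(B_1)}\big).\tag{6}$$

### A.2 The weight recursion

Put $\omega_k'=\omega_k\theta_{k-1}^\zeta(J_k)\le\omega_k$. Then (2) reads

$$\log\frac{\theta_k(i)}{\theta_{k-1}(i)}=\log(1-\omega_k')+y_k(i),\qquad y_k(i)=1_{J_k=i}\log\Big(1+\frac{\omega_k\theta_{k-1}^{\zeta-1}(i)}{1-\omega_k'}\Big)\ge0.\tag{7}$$

Since $\sum\omega_k^2<\infty$, we have $-\sum_{l\le k}\log(1-\omega_l')\le\Omega_k+C$. Together with $\theta_k(i)\le1$, this gives the deterministic bounds

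$$\theta_k(i)\ge ce^{-\Omega_k},\qquad\sum_{l\le k}y_l(i)\le\Omega_k+C,\qquad\sum_{l\le k}\|\log\theta_l-\log\theta_{l-1}\|_\infty\le C(1+\Omega_k).\tag{8}$$

**Lemma A1.** *Let $a_k\le a_{k-1}+\omega_kF_k+e_k$, where $F_k\le C$ and $\sum e_k$ converges.*

*(a) If $F_k\le0$ whenever $k$ is large and $a_{k-1}\ge a$, then $\sup a_k<\infty$.*

*(b) If $F_k\le-c$ at all such $k$, then $\limsup a_k\le a$.*

*Proof.* Sum the recursion from the last time at which the sequence was below $a$, or from a fixed large time if there is no later one. The first drift term is at most $C\omega_k$, and the others are nonpositive. The sums of the $e_k$ are small by the Cauchy criterion. This gives (a). In case (b), $\sum\omega_k=\infty$ forces infinitely many visits below $a$, and the overshoots after these visits tend to zero. ∎

## B Self-trapping

### B.1 The weights inside one subregion

Fix $j\ge2$. Let $\bar\theta_k$ and $\bar\mu_k$ be the deterministic weights and multipliers obtained when $J_k=j$ for all $k$. The sequence $\bar\theta_k(j)$ increases, and its increments $\omega_k\bar\theta_{k-1}^\zeta(j)(1-\bar\theta_{k-1}(j))$ sum to at most $1$. Hence $\bar\theta_k(j)\to1$ and $\sum\omega_k(1-\bar\theta^\zeta_{k-1}(j))<\infty$. By (7), $\log\bar\theta_k(j-1)=-\Omega_k+O(1)$. Thus $\bar\mu_k$ increases, and

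$$\bar\mu_k=1+\frac{\zeta\tau}{h}\big(\Omega_k+O(1)\big),\tag{9}$$

where the $O(1)$ term does not depend on $\epsilon$ or $\tau$.

### B.2 Proof of Theorem 1

Let $G=U-U(z)$. Choose $\ell\in(0,T(z)h)$ so that the component $D$ of $\{G\le\ell\}$ containing $z$ has no other critical point. In case (ii), choose it so that also $A\zeta\ell/h>1-\beta$.

Then $D\subset\mathcal X_j$. On $D$ we have $0\le cG\le|\nabla U|^2$, and $G$ vanishes only at $z$. The boundary of $D$ consists of regular points, so $D$ is at distance at least some $r_0>0$ from the rest of $\{G\le\ell\}$.

In case (i), choose $\kappa$ with $\kappa\ell>1$. In case (ii), choose $\kappa<A\zeta/h$ with $\kappa\ell>1-\beta$. Put $\lambda_k=\kappa\log k$ and $\eta_k=\epsilon_{k+1}\bar\mu_k$. By (9), there is $c_0>0$ such that, for large $k$,

$$\tau\lambda_{k+1}\le(1-2c_0)\bar\mu_k,\qquad\lambda_{k+1}\eta_k\to0,\qquad\sum_k\eta_kk^{-\kappa\ell}<\infty.\tag{10}$$

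These statements, and the estimates through (12), are uniform when $\epsilon$ and $\tau$ range over bounded sets.

Let $E_k=\{x_1,\dots,x_k\in D\}$. On $E_k$ we have $\mu_k=\bar\mu_k$. With $G$ and $\nabla U$ evaluated at $x_k$, Taylor's formula gives

$$G(x_{k+1})\le G-\eta_k|\nabla U|^2-\eta_k\nabla U\cdot\xi_{k+1}+\sqrt{2\tau\epsilon_{k+1}}\,\nabla U\cdot w_{k+1}+C\eta_k^2+C\tau\epsilon_{k+1}|w_{k+1}|^2.\tag{11}$$

Apply Hoeffding's lemma to $\xi_{k+1}$, and use the identity $\mathbb Ee^{v\cdot w+t|w|^2}=(1-2t)^{-d/2}e^{|v|^2/(2-4t)}$. With $\lambda=\lambda_{k+1}$ and $k$ large, (10) yields

$$\mathbb E[e^{\lambda G(x_{k+1})}\mid\mathcal F_k]\le e^{\lambda G-c_0\lambda\eta_k|\nabla U|^2+C\eta_k}\le e^{\lambda G+\eta_k(C-c\lambda G)}\le e^{\lambda G}+C'\eta_k.$$

The last step holds because $C-c\lambda G$ is positive only when $\lambda G<C/c$.

Set $Y_k=e^{\lambda_k(G(x_k)-\ell)}$. Since $G\le\ell$ on $D$ and $\lambda_k$ increases,

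$$\mathbb E[Y_{k+1}\mid\mathcal F_k]\le Y_k+C\eta_kk^{-\kappa\ell}\quad\text{on }E_k.$$

At the first exit from $D$, either $Y>1$ or the last step has length at least $r_0$. Such a step has conditional probability at most $Ce^{-ck^\beta}$. Optional stopping shows that on $E_n'=E_n\cap\{G(x_n)\le\ell/2\}$,

$$\mathbb P(E^c\mid\mathcal F_n)\le n^{-\kappa\ell/2}+C\sum_{k\ge n}\big(\eta_kk^{-\kappa\ell}+e^{-ck^\beta}\big).\tag{12}$$

The right side tends to $0$ as $n\to\infty$. Each transition has a positive density, so $\mathbb P(E_n')>0$ and therefore $\mathbb P(E)>0$.

If $x_0=z$ and $n$ is fixed, then $\mathbb P(E_n')\to1$ as $\epsilon\to0$, and also as $\tau\to0$ when $\sigma=0$. The uniformity of (12) gives $\mathbb P(E)\to1$.

Finally, fix $\epsilon$ and $\tau$, and let $a_k=\mathbb E[G(x_k)1_{E_k}]$. On $E_k$, the value $G(x_{k+1})$ can be negative only after a step of length at least $r_0$. Taking expectations in (11) and using $\bar\mu_k\to\infty$, we get $a_{k+1}\le(1-c\eta_k)a_k+o(\eta_k)$. Since $\sum\eta_k=\infty$, we have $a_k\to0$. So $x_k\to z$ in probability on $E$. ∎

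### B.3 Proof of Theorem 4

Let $H=\nabla^2U(z)$ and $v_k=x_k-z$. For small $\tau$ and $k<k_\tau$, we have $\mu_k=\bar\mu_k$ and

$$v_{k+1}=(I-\epsilon\bar\mu_kH)v_k+O(\bar\mu_k\tau^{1/4}|v_k|)+\sqrt{2\tau\epsilon}\,w_{k+1},$$

where the error term is $\mathcal F_k$-measurable. For $t>\epsilon L$, let $n(t)$ be the first $k$ with $\epsilon L\bar\mu_k\ge t$. By (9),

$$\tau\,n(t)^{1-\alpha}\to\frac{(1-\alpha)h}{A\zeta}\Big(\frac t{\epsilon L}-1\Big).$$

It suffices to show that $n(2-a)<k_\tau\le n(2+2a)$ with probability tending to one, for each small $a>0$.

For $k<\min(k_\tau,n(2-a))$, the linear part is a strict contraction, so $|v_{k+1}|\le(1-c)|v_k|+\sqrt{2\tau\epsilon}\,|w_{k+1}|$. The number of these steps is polynomial in $1/\tau$. With probability tending to one, $|v_{k+1}|\le C\sqrt\tau\log(1/\tau)<\tau^{1/4}$ for all of them. This proves the lower bound.

Now let $n(2+a)\le k<n(2+2a)$. Write $v=v^++v^-$, where $v^+$ is the projection on the top eigenspace of $H$. For small $a$, the linear part strictly expands $v^+$ and strictly contracts $v^-$. It therefore increases $Q(v)=|v^+|^2-|v^-|^2/d$ by at least $c|v|^2$, which absorbs the error term. The form $Q$ has trace at least $1/d$, so before $k_\tau$,

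$$\mathbb E[Q(v_{k+1})\mid\mathcal F_k]\ge Q(v_k)+2\tau\epsilon/d.$$

Stop at $n'=\min(k_\tau,n(2+2a))$. We have

$$\mathbb E|v_{n'}|^2\le C\sqrt\tau+C\tau\,\mathbb E\max_{k\le n(2+2a)}|w_k|^2\le C'\sqrt\tau.$$

Optional stopping gives $\mathbb E(n'-n(2+a))_+\le C\tau^{-1/2}$. Since $n(2+2a)-n(2+a)\ge c\tau^{-1/(1-\alpha)}$, Markov's inequality proves the upper bound. ∎

## C Ergodicity without stability

### C.1 Proof of Lemma 1

The Lax–Milgram theorem gives a unique mean-zero weak solution. It satisfies $\Delta g=\nabla V\cdot\nabla g+e^V\rho$, so elliptic regularity puts it in $W^{2,p}\subset C^1$.

Assume $\rho\neq0$, and let $R=\max(\|e^{-V}\nabla g\|_\infty,\|\rho\|_p)$. For $x\in\mathcal X$, define on $B_1$

$$g_x(v)=\Lambda e^{-V(x)}R^{-1}\big(g(x+v/\Lambda)-g(x)\big).$$

On the corresponding ball, $V$ differs from $V(x)$ by at most $1$. Hence $|\nabla g_x|\le e$, $|g_x|\le e$, and

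$$\|\Delta g_x\|_{L^p(B_1)}\le e|B_1|^{1/p}+e\Lambda^{d/p-1}\le C_d.$$

By (6), $\nabla g_x$ is bounded in $C^{1/2}(B_{1/2})$ by a constant depending only on $d$. Both assertions follow once we show that $R\le C_d\Lambda^{d-1}\|\rho\|_p$.

Suppose $R>\|\rho\|_p$, and let $x$ maximize $e^{-V}|\nabla g|$. Then $|\nabla g_x(0)|=1$, so $|\nabla g_x|\ge\frac12$ on a ball of radius $c_d$. Let $\hat g$ be $g-g(x)$ truncated at $\pm e^{1+V(x)}R/\Lambda$. The truncation has no effect within distance $1/\Lambda$ of $x$. Testing the equation against $\hat g$ gives

$$c_d\,\Lambda^{-d}e^{V(x)}R^2\le\int e^{-V}|\nabla\hat g|^2=-\int\rho\,\hat g\le\frac{e^{1+V(x)}R}{\Lambda}\,\|\rho\|_1.$$

The factor $e^{V(x)}$ cancels, and $\|\rho\|_1\le\|\rho\|_p$. ∎

### C.2 Proof of Theorem 3

Let $K\le k\le2K$. By (8), $V_k$ is $\Lambda$-Lipschitz with $\Lambda=C\log K$, and

$$|\mu_k|\le C\log K,\qquad \theta_k(i)\ge cK^{-A},\qquad cK^{-A\zeta}\le q_k\le C.$$

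Let $\rho$ be a deterministic mean-zero function with $\|\rho\|_\infty=\tilde O(1)$. Let $g_k$ be the solution in Lemma 1 for the potential $V_k$. Then $|\nabla g_k|=\tilde O(q_k\|\rho\|_p)$ and $\|g_k\|_\infty=\tilde O(1)$. We estimate

$$D_k=\mathbb E[g_k(x_{k+1})-g_k(x_k)\mid\mathcal F_k]$$

in two ways.

**Step 1: one transition.** Put $b_k=\tau\nabla V_k$, so that $b_k(x_k)=\mu_k\nabla U(x_k)$. For $0\le t\le\epsilon_{k+1}$, let

$$X_t=x_k-t\big(b_k(x_k)+\mu_k\xi_{k+1}\big)+\sqrt{2\tau t}\,w_{k+1}.$$

Dynkin's formula applies to $g_k$ by mollification, because $g_k\in C^1$, $\Delta g_k$ is bounded, and $X_t$ has a density. Using $\tau\Delta g_k=b_k\cdot\nabla g_k+\tau q_k\rho$ and $\mathbb E[\xi_{k+1}\mid\mathcal F_k]=0$, we obtain

$$D_k=\int_0^{\epsilon_{k+1}}\mathbb E\Big[\tau (q_k\rho)(X_t)+\big(b_k(X_t)-b_k(x_k)\big)\cdot\nabla g_k(X_t)-\mu_k\xi_{k+1}\cdot\big(\nabla g_k(X_t)-\nabla g_k(x_k)\big)\,\Big|\,\mathcal F_k\Big]dt.$$

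Let $r=K^{-\beta/3}$. The event $|X_t-x_k|>r$ has probability at most $Ce^{-cK^{\beta/3}}$, which is negligible against every power of $K$. Within distance $r$ of $x_k$, the function $q_k$ changes by a factor $1+\tilde O(r)$.

Let $\Gamma_r$ be the closed $r$-neighbourhood of the contours $\{U=u_i\}$, $i<m$. If $x_k\notin\Gamma_r$, the ball of radius $r$ around $x_k$ lies in one subregion, and $b_k$ varies on it by $\tilde O(r)$. The two bounds of Lemma 1 now give

$$D_k=\epsilon_{k+1}q_k(x_k)\Big\{\tau\rho_k+\tilde O(r)+\|\rho\|_p\,\tilde O\big(\sqrt r+1_{\Gamma_r}(x_k)\big)\Big\},\tag{13}$$

where $\rho_k$ lies between the infimum and the supremum of $\rho$ on that ball.

**Step 2: the sum over an interval.** Let $W=V_k-V_{k+1}$ and $t_k=\|\log\theta_{k+1}-\log\theta_k\|_\infty$. Then $|W|+|\nabla W|\le Ct_k$, and

$$\nabla\cdot\big(e^{-V_{k+1}}\nabla(g_{k+1}-g_k)\big)=(1-e^W)\rho-e^W\,\nabla W\cdot e^{-V_k}\nabla g_k.$$

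The right side involves $g_k$ only through its current $e^{-V_k}\nabla g_k$. By Lemma 1 it is $\tilde O(t_k)$ when $t_k\le1$. A second application of Lemma 1 gives $\|g_{k+1}-g_k\|_\infty=\tilde O(t_k)$. This bound is trivial when $t_k>1$. By (8), $\sum_{k<2K}t_k=O(\log K)$. Summation by parts gives

$$\sum_{k\in I}\big(g_k(x_{k+1})-g_k(x_k)\big)=\tilde O(1).$$

The martingale differences $g_k(x_{k+1})-g_k(x_k)-D_k$ are bounded by some $b=\tilde O(1)$. Their conditional variances are $\tilde O(\epsilon_{k+1}q_k(x_k)^2)$, hence $\tilde O(\epsilon_{k+1}q_k(x_k))$. Apply (5) to each interval $I$ and each dyadic $v\in[1,K^2]$, with $t=(\sqrt v+b)\log^2K$. Outside an event of probability $e^{-c\log^2K}$,

$$\sum_{k\in I}D_k=\tilde O\big(1+\nu_I(1)^{1/2}\big)\quad\text{for all }I.\tag{14}$$

By the Borel–Cantelli lemma, (14) holds almost surely for all large $K$, simultaneously for $K^{O(1)}$ choices of $\rho$.

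**Step 3: two choices of $\rho$.** The contours are regular hypersurfaces, so $|\Gamma_{2r}|\le Cr$. First take $\rho=1_{\Gamma_{2r}}-|\Gamma_{2r}|$. Then $\|\rho\|_p\le Cr^{1/p}$ and $\rho_k\ge1_{\Gamma_r}(x_k)-Cr$. By (13) and (14),

$$\nu_I(\Gamma_r)=\tilde O\big(1+\nu_I(1)^{1/2}+r^{1/p}\nu_I(1)\big).$$

Next take $\rho=f-\int f\,dx$ with $f\in\mathcal C_K$. Then $\rho_k=\rho(x_k)+\tilde O(r+1_{\Gamma_r}(x_k))$. Combining (13), (14) and the last display proves (4), since $\sqrt r\le r^{1/p}=K^{-\beta/(6d)}$. ∎

### C.3 Averaging

**Lemma C1 (Averaging).** *Let $\alpha=1$ and $\|\varphi\|_*<\infty$. Let $\chi(\theta)$ be bounded and Lipschitz in $\log\theta$. The series*

$$\sum_k\omega_k\,\chi(\theta_{k-1})\big(\varphi(x_k)-\varpi_{\theta_{k-1}}(\varphi)\big)$$

*converges almost surely in each of the following cases:*

*(a) $A\zeta<1-\beta$;*

*(b) $\zeta<1$ and $A\zeta\delta<1-\beta$;*

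*(c) on the event $\inf_{k,i}\theta_k(i)>0$.*

*Proof.* Choose $0<\gamma\le\beta/(6d)$ so small that $\kappa=1-\beta-4\gamma$ exceeds $3\gamma$. In case (a), require also $A\zeta<\kappa$. In case (b), require $A\zeta\delta'<\kappa-\gamma$ for some $\delta'>\delta$.

Cut $[K,2K)$ greedily into blocks of length at most $K^{1-\gamma}$, on each of which $\log\theta_k$ stays within $K^{-\gamma}$ of its first value. By (8) there are $\tilde O(K^\gamma)$ blocks. Call a block $I$ *rich* if $\nu_I(1)\ge K^{2\gamma}$, and *poor* otherwise.

**Rich blocks.** Let $\log\vartheta$ range over a $K^{-1}$-net of the possible values of $\log\theta_k$. The net has $K^{O(1)}$ points. A probability density with $\Lambda$-Lipschitz logarithm is at most $C\Lambda^d$. So Theorem 3 applies to the family of functions $\varpi_\vartheta$ and $\varphi\varpi_\vartheta$.

On a rich block $I$, take the net point closest to the first value of $\log\theta_k$. The numbers $\epsilon_{k+1}q_k(x_k)\varpi_\vartheta(x_k)$, $k\in I$, agree up to a factor $1+O(K^{-\gamma})$. Hence

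$$\frac1{|I|}\sum_{k\in I}\varphi(x_k)=\frac{\nu_I(\varphi\varpi_\vartheta)}{\nu_I(\varpi_\vartheta)}+O(K^{-\gamma})=\varpi_\vartheta(\varphi)+\tilde O(K^{-\gamma}).$$

After the first index of a block, each of $K\omega_k$, $\chi(\theta_{k-1})$ and $\varpi_{\theta_{k-1}}(\varphi)$ varies by $O(K^{-\gamma})$. So the absolute contributions of the rich blocks to the series add up to $\tilde O(K^{-\gamma})$. Any part of a single block contributes $O(K^{-\gamma})$.

It remains to show that the poor blocks cover $O(K^{1-c})$ indices. All partial sums within $[K,2K)$ are then $O(K^{-c'})$, which is summable over dyadic $K$.

**Poor blocks.** A poor block contains at most $CK^{2\gamma+\beta+\kappa}=CK^{1-2\gamma}$ indices with $q_k(x_k)\ge K^{-\kappa}$. Altogether there are $\tilde O(K^{1-\gamma})$ such indices. In cases (a) and (c), every index is of this kind for large $K$, and we are done.

Consider case (b). If $\theta_k(J_k)\le K^{-\gamma}$, then $\theta_{k-1}(J_k)\le K^{-\gamma}$ too, and (7) gives $y_k(J_k)\ge cK^{\gamma(1-\zeta)-1}$. By (8), this happens for $\tilde O(K^{1-\gamma(1-\zeta)})$ indices.

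Call the remaining indices of poor blocks *deep*. At a deep index, $q_k(x_k)<K^{-\kappa}$ and $\theta_k(J_k)>K^{-\gamma}$. The definition of $\Psi$ gives

$$\theta_k(J_k-1)^{\zeta T(x_k)}\le CK^{\gamma-\kappa}.$$

For large $K$ this has two consequences:

- Since $\theta_k(J_k-1)\ge cK^{-A}$, we have $T(x_k)>\delta'$.
- Since $\zeta T\le1$, we have $\theta_k(J_k-1)\le K^{-2\gamma}$, and so $\mu_k\ge c\log K$.

By the definition of $\delta$, the closure of $\{T>\delta'\}$ contains no local minimum. Let $\Phi$ be the function of Lemma C2 below. By Taylor's formula,

$$\mathbb E[\Phi(x_{k+1})-\Phi(x_k)\mid\mathcal F_k]=\epsilon_{k+1}\big(\tau\Delta\Phi-\mu_k\nabla\Phi\cdot\nabla U\big)(x_k)+\tilde O(\epsilon_{k+1}^{3/2}).$$

This is $\tilde O(K^{-\beta})$ at every index. At a deep index it is at most $-cK^{-\beta}$. Indeed, near a critical point that is not a minimum, $\Delta\Phi\le-1$ and $\mu_k\nabla\Phi\cdot\nabla U\ge0$. Elsewhere in $\{T>\delta'\}$, we have $\nabla\Phi\cdot\nabla U\ge c$ and $\mu_k\ge c\log K$.

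By (5) and the Borel–Cantelli lemma, the martingale part of $\Phi(x_k)$ changes by $\tilde O(K^{(1-\beta)/2})$ over every interval. Since $\Phi$ is bounded, summing over the poor blocks gives

$$K^{-\beta}\,\#\{\text{deep indices}\}=\tilde O\big(K^{-\beta}K^{1-\gamma(1-\zeta)}+K^{\gamma}K^{(1-\beta)/2}\big).$$

As $\gamma<(1-\beta)/2$, there are $O(K^{1-c})$ deep indices. ∎

### C.4 A technical lemma

**Lemma C2.** *There is $\Phi\in C^3(\mathcal X)$ such that $\nabla\Phi\cdot\nabla U\ge\frac12|\nabla U|^2$ everywhere, and $\Delta\Phi\le-2$ at every critical point of $U$ that is not a local minimum.*

*Proof.* At such a point $z$, let $e$ be a unit Hessian eigenvector with eigenvalue $-\lambda<0$. Put $v=x-z$ and $\psi_0=|\Delta U(z)|+2$. For small $a>0$, choose a smooth $\psi$ with values in $[0,\psi_0]$ that equals $\psi_0$ near $0$, vanishes beyond $a$, and satisfies $|t\psi'(t)|\le a$. This is possible because $\int_0^a dt/t=\infty$.

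Let $\Phi_z=\frac12(e\cdot v)^2\psi(|v|)$. Then $\nabla\Phi_z=\psi\,(e\cdot v)e+O(a|v|)$ and $e\cdot\nabla U=-\lambda\,e\cdot v+O(|v|^2)$. For small $a$, on the support of $\Phi_z$,

$$\nabla\Phi_z\cdot\nabla U\le Ca|v|^2\le\tfrac12|\nabla U|^2.$$

Also $\Delta\Phi_z(z)=\psi_0$. The supports are disjoint for small $a$, so $\Phi=U-\sum_z\Phi_z$ has both properties. ∎

## D Stability and convergence analysis

Put $Q_i(\theta)=\int_{\mathcal X_i}\Psi_\theta^{-\zeta}d\pi=\theta(i)^{-\zeta}M_i(s(i))$. Let $Z_\theta=\sum_iQ_i$ and $P_i=Q_i/Z_\theta=\varpi_\theta(\mathcal X_i)$.

### D.1 Stability

**Lemma D1 (Stability).** *If $\alpha=1$, $\zeta<1$ and $A\zeta\delta<1-\beta$, then $\inf_{k,i}\theta_k(i)>0$ almost surely.*

*Proof.* We first find $c_0>0$ such that, for every $a\in(0,\frac12)$,

$$\sum_{i:\,\theta(i)\le a}P_i(\theta)\ge c_0\quad\text{once }\min_i\theta(i)\text{ is small enough, depending on }a.\tag{15}$$

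Let $\theta(i)>a$. If $\theta(i-1)\ge a^2$, then $Q_i\le a^{-2}$. Otherwise $i\ge2$, and $t=-\log\theta(i-1)\ge1$ satisfies $s(i)\ge t/2$. Near the regular value $u_{i-1}$, the law of $U$ under $\pi$ has a density bounded above and below. Therefore

$$Q_i\le e^{\zeta t}\int_{\mathcal X_i}e^{-\zeta(1-T)t/2}d\pi\le\frac{Ce^{\zeta t}}t,\qquad Q_{i-1}\ge e^{\zeta t}\int_{\mathcal X_{i-1}}e^{-\zeta Tt}d\pi\ge\frac{ce^{\zeta t}}t.$$

It follows that $Z_\theta\le ma^{-2}+C\sum_{\theta(i)\le a}Q_i$, with $C$ independent of $a$. Moreover $Z_\theta\to\infty$ as $\min_i\theta(i)\to0$, because $Q_i\ge\int_{\mathcal X_i}\theta(i)^{-\zeta(1-T)}d\pi$. This proves (15).

Choose $a$ with $c_0a^{\zeta-1}\ge4m$. Put $\chi_i(\theta)=\max(\theta(i),a)^{\zeta-1}$ and $\mathbb V(\theta)=-\sum_i\log\theta(i)$. By (7), for large $k$,

$$\mathbb V(\theta_k)-\mathbb V(\theta_{k-1})\le\omega_k\Big(2m-\frac12\sum_i\chi_i(\theta_{k-1})1_{J_k=i}\Big).$$

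By Lemma C1(b), we may replace $1_{J_k=i}$ by $P_i(\theta_{k-1})$ at the cost of errors with a convergent sum. The resulting drift is at most $2m$. By (15), it is nonpositive when $\mathbb V(\theta_{k-1})$ is large. Lemma A1(a) shows that $\mathbb V(\theta_k)$ is bounded. ∎

### D.2 Proof of Theorem 2

Suppose that the weights are bounded below, or that $\zeta=1$ and $A<1-\beta$. In both situations $y_k(i)=\omega_k\theta_{k-1}^{\zeta-1}(i)1_{J_k=i}+O(\omega_k^2)$. Apply Lemma C1 with $\varphi=1_{\mathcal X_i}$ and $\chi=\max(\theta(i),a)^{\zeta-1}$, for all rational $a>0$. Since $s_k(i)-s_{k-1}(i)=y_k(i)-y_k(i-1)$, we get for $i\ge2$

$$s_k(i)=s_{k-1}(i)+\omega_kF_i(\theta_{k-1})+e_k(i),\tag{16}$$

where $\sum_ke_k(i)$ converges and

$$F_i(\theta)=\theta(i)^{\zeta-1}P_i-\theta(i-1)^{\zeta-1}P_{i-1}=\frac{N_i(s(i))-M_{i-1}(s(i-1))}{Z_\theta\,\theta(i-1)}.$$

The sign of $F_i$ depends only on $s(i)$ and $s(i-1)$. This allows induction on $i$, starting from $s(1)=0$.

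*Boundedness.* For $\zeta<1$, this is Lemma D1. For $\zeta=1$ we have $|F_i|\le1$. If $s_k(i-1)$ is bounded, then $F_i$ has the sign of $-s(i)$ whenever $|s(i)|$ is large. Lemma A1(a), applied to $\pm s_k(i)$, shows that $s_k(i)$ is bounded. In both cases the weights stay in a compact subset of the open simplex.

*Convergence.* Suppose $s_k(i-1)\to\hat s(i-1)$, and fix $a>0$. By (3) and the monotonicity of $N_i$, for large $k$ the drift is at most $-c$ when $s_{k-1}(i)\ge\hat s(i)+a$. It is at least $c$ when $s_{k-1}(i)\le\hat s(i)-a$. Lemma A1(b) gives $s_k(i)\to\hat s(i)$. Thus $\theta_k\to\hat\theta$.

*Averages.* Lemma C1 with $\chi=1$ and Kronecker's lemma give $\frac1k\sum_{l\le k}\varphi(x_l)\to\varpi_{\hat\theta}(\varphi)$ whenever $\|\varphi\|_*<\infty$. Apply this to $f$, $\Psi^\zeta_{\hat\theta}f$ and $\hat\theta^\zeta(J)f$, and to the last two with $f=1$. Both kinds of importance weights converge uniformly on $\mathcal X$, so the stated limits follow. ∎

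### D.3 Proof of Theorem 5

Work on the event $\inf_{k,i}\theta_k(i)>0$. There (16) holds by Lemma C1(c).

The drift $F_2$ has the sign of $N_2(s(2))-\pi(\mathcal X_1)$. This function is strictly convex, so it has at most two zeros. By (16), the bounded sequence $s_k(2)$ can cross a closed interval without zeros against the drift only finitely often. Hence it converges to some $t$. Since $\sum\omega_k=\infty$, the limit satisfies $N_2(t)=\pi(\mathcal X_1)$. Also $M_2(t)\ge\inf N_3$, since otherwise (16) would give $s_k(3)\to\infty$.

For small $h$, the density of $U$ under $\pi$ lies between two fixed positive constants on $[u_1,u_3]$. For every $t'$,

$$N_3(t')\ge ch\int_0^1e^{(\zeta v-1)t'}dv\ge ch\min(1/\zeta,\,1-1/\zeta).$$

If $t<0$, then $M_2(t)\le Ch/|t|$. Therefore $t\ge-C$.

On the other hand, $\pi(\mathcal X_1)=N_2(t)\le Che^{\zeta|t|}$, so $|t|\ge\zeta^{-1}\log(c/h)$. For small $h$ this forces $t>0$. Finally,

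$$\limsup_k\theta_k(1)\le\lim_ke^{-s_k(2)}=e^{-t}\le Ch^{1/\zeta}.\qquad∎$$

## E More discussions on the algorithm

The proof of Theorem 1 uses the dynamics only on $D$, so it covers several variants.

**Unbounded domains.** The proof applies on $\mathbb R^d$ when $\nabla U$ is Lipschitz and $D$ is compact. The gradient noise needs to be bounded only on $D$.

**Mini-batch indices.** Suppose that on $D$ the estimated energy differs from $U$ by less than $\min\{U(z)-u_{j-1},\ u_j-U(z)-\ell\}$. Then the stochastic index equals $j$ on $D$, and the proof is unchanged. Large batches therefore do not prevent self-trapping.

**The update of Deng et al. [2022].** Replacing $\theta^\zeta_k(J_{k+1})$ by $\theta_k(J_{k+1})$ in (2) leaves (9) intact. Theorem 1 holds for a single chain with this update.

**Forward differences.** Deng et al. [2020] remark that subregions containing stationary points may be handled better by another difference scheme. Suppose the multiplier uses $\log\big(\theta(J+1)/\theta(J)\big)$ in place of $s(J)$. Inside a subregion with $j<m$, (9) becomes $\bar\mu_k=-\zeta\tau\Omega_k/h+O(1)$. Section B.2 then applies with $G=U(z)-U$ and $\eta_k=-\epsilon_{k+1}\bar\mu_k$. Under condition (i) of Theorem 1, every local *maximum* in such a subregion traps the sampler with positive probability.
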